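# Exact Existence Conditions and Convergence Rates for Risk-Averse Second-Best Toll Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk-averse second-best toll pricing (SBTP) chooses tolls against the worst user equilibrium (UE), and an optimal toll need not exist. Ban, Lu, Ferris and Liu asked which condition between monotonicity and strict monotonicity guarantees existence. We answer this question for a polytope of feasible flows, a full-dimensional box of tolls, and travel times that are sums of a monotone affine term, a separable nondecreasing term and a strictly monotone function of linear flow aggregates. This class contains all monotone affine maps and all real-analytic maps that are monotone on the whole space. Within it, an optimal toll exists for every continuous objective if and only if the flows through the toll points are unique at each admissible toll. A cubic example shows that monotonicity alone does not give this equivalence. For piecewise affine travel times and Lipschitz objectives, we also show that the $\epsilon$-regularized model has error $O(\sqrt\epsilon)$, whether or not an optimal toll exists, and that this order is sharp. Finally, within the same class we determine the best flow-responsive toll rule, and we give a single-toll search method with a global error bound for Lipschitz objectives.

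## 1 Introduction

In second-best toll pricing, a designer may charge only some links of a network, and motorists respond by settling into a user equilibrium. The usual bilevel models [2, 3] let the designer pick the equilibrium when there are several. Ban, Lu, Ferris and Liu [1] proposed instead to guard against the worst one. Their risk-averse model, *RASBTP*, is a weak Stackelberg game [4, 5] whose lower level is a variational inequality (VI).

The main results of [1] concern existence. A solution exists if the worst-case objective is lower semicontinuous (Theorem 3 there). If equilibria are replaced by $\epsilon$-equilibria, a solution always exists and the optimal values converge as $\epsilon\to0$ (Theorems 4 and 5 there). No rate is given, and two questions are left open. Which condition between monotonicity and strict monotonicity guarantees a solution of the exact model? For affine travel times, can a condition between positive semidefiniteness and positive definiteness make a non-singleton UE set Lipschitz continuous in the toll?

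Existence theory for pessimistic bilevel problems rests mostly on lower semicontinuity of the lower level solution map [6] or on regularization; see the survey [7]. Recent work assumes lower semicontinuity of the worst-case objective [8], or derives Lipschitz continuity of the solution map from an assumed uniform error bound [9]. For finite Stackelberg games with a positive inducibility gap, Gan et al. [10] prove a linear bound on the regularization error. That bound does not cover general VIs.

The closest work on continuity of solution sets is the following. As recalled in [1], Gowda's results [11] show that Lipschitz continuity forces uniqueness in a monotone linear complementarity problem when the whole constant vector is perturbed. Robinson [12] perturbs the constraints of a monotone affine VI and shows that cocoercivity is the condition for Lipschitz solution sets. Han and Pang [13] study lower semicontinuity and continuous selections for parametric VIs. Tolls perturb the cost vector within a subspace only, and this leaves room for a positive answer to both questions.

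Our main result, Theorem 2, gives the answer for the travel times of Assumption 1 below. *RASBTP* is solvable for every continuous objective exactly when the *tolled flows* are unique. The other link flows may be non-unique, and the travel times may be asymmetric and nonlinear. The key step is a proximity theorem, which says that equilibria with given tolls and given tolled flows depend continuously on that pair. It uses conformal decomposition [14], the tool behind the proximity theorems for separable convex optimization of Granot and Veinott [15] and Hochbaum and Shanthikumar [16]. Their arguments rely on an objective function, which an asymmetric UE does not have. We replace it by a cancellation that follows from monotonicity.

Section 2 sets up the model and proves the proximity theorem. Section 3 derives the existence condition and a test for it. Section 4 gives the sharp rate for the regularization of [1] in the piecewise affine case, and then treats flow-responsive tolls. Examples appear in Section 5, a solution method in Section 6, and conclusions in Section 7.

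## 2 Tolled User Equilibria

### 2.1 The Model and the Tolled Flows

Throughout the paper, the feasible link flows form a nonempty polytope $K=\{x\in\mathbb R^n: Cx\le b\}$, and the travel time function $t:K\to\mathbb R^n$ is continuous and monotone. There are $k$ tolls, restricted to a box $K_y=\{y\in\mathbb R^k:y_l\le y\le y_u\}$ with $y_l<y_u$ in every component. A matrix $E\in\mathbb R^{n\times k}$ converts tolls into link costs and absorbs the value of time. For any $y\in\mathbb R^k$, the UE set is

$$S(y)=\{x\in K:\ (t(x)+Ey)^T(x'-x)\ge0\ \ \forall x'\in K\}.$$

Given a continuous objective $f$ on $K_y\times K$, the model of [1] is

$$\textit{RASBTP}\qquad v=\inf_{y\in K_y}\Phi(y),\qquad \Phi(y)=\max_{x\in S(y)}f(y,x). \tag{1}$$

A solution is a toll attaining $v$. We call $\xi=E^Tx$ the vector of *tolled flows*. Up to scaling, its entries are the flows that pay each toll. Let

$$X(y)=E^TS(y),\qquad S(y,\xi)=\{x\in S(y):E^Tx=\xi\}.$$

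We write $\|\cdot\|$ for the 1-norm and $d_H$ for the associated Hausdorff distance. The following facts are standard; part (c) is a case of [17].

**Lemma 1** *(a) Each $S(y)$ is nonempty, compact and convex, the graph of $S$ is closed, and $\Phi$ is upper semicontinuous. In particular, $\Phi$ has infimum $v$ on every dense subset of $K_y$.*

*(b) If $x\in S(y,\xi)$ and $x'\in S(y',\xi')$, then*
$$0\le (t(x')-t(x))^T(x'-x)\le-(y'-y)^T(\xi'-\xi). \tag{2}$$

*(c) The set $D=\{y\in K_y: X(y)\text{ is a singleton}\}$ is dense in $K_y$.*

**Proof.** The properties of $S(y)$ are in [18, Corollary 2.2.5 and Theorem 2.3.5]. The rest of (a) follows from continuity and compactness. For (b), add the two VIs.

For (c), the projection of $X(y)$ on the $i$th coordinate is an interval whose length is upper semicontinuous in $y$. Along a line parallel to the $i$th axis these intervals have disjoint interiors, by (2), so only countably many are nondegenerate. By Fubini's theorem, $K_y\setminus D$ has measure zero. □

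We also use the residual

$$r(y,x)=x-\Pi_K(x-t(x)-Ey),$$

where $\Pi_K$ is the Euclidean projection. It vanishes exactly when $x\in S(y)$. We call a map on a polytope *piecewise affine* if finitely many polytopes cover the domain and the map is affine on each. If $t$ is piecewise affine, so is $r$, and the graph of $S$ over $K_y$ is then a finite union of polytopes.

### 2.2 A Class of Travel Time Functions

**Assumption 1** *On $K$,*
$$t(x)=Mx+\beta+A^Tg(Ax)+B^Th(Bx). \tag{3}$$
*Here $M$ is positive semidefinite but not necessarily symmetric. The map $g(z)=(g_j(z_j))_j$ has continuous nondecreasing components, and $h$ is continuous and strictly monotone on $BK$. Any of the terms may be absent.*

The class is closed under addition. It contains the affine UEs of [1], all separable nondecreasing travel times, and all strictly monotone ones. The next result shows that it also contains every polynomial map that is monotone on $\mathbb R^n$. It is an asymmetric counterpart of the representation of faithfully convex functions [19].

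**Proposition 1** *If $t:\mathbb R^n\to\mathbb R^n$ is real-analytic and monotone on $\mathbb R^n$, then $t(x)=Mx+\beta+B^Th(Bx)$ with $M$ skew-symmetric and $h$ continuous and strictly monotone.*

**Proof.** See Appendix A. □

For $\rho\ge0$, define

$$\omega(\rho)=\max\{\|z'-z\|+\|h(z')-h(z)\|:\ z,z'\in BK,\ (h(z')-h(z))^T(z'-z)\le\rho^2\},$$

and put $\omega=0$ if $h$ is absent. The function $\omega$ is nondecreasing. By compactness and strict monotonicity, $\omega(\rho)\to0$ as $\rho\to0$.

### 2.3 Continuity of the Solution Set

We say that a vector $p$ *conforms* to $d$ if each $p_i$ lies between $0$ and $d_i$. The next lemma is a form of the conformal decomposition of [14].

**Lemma 2** *Let $V\subset\mathbb R^N$ be a subspace and $I$ a set of coordinates. There is a constant $\kappa$ such that, for each $d\in V$, some $p\in V$ conforms to $d$ and satisfies $p_I=0$ and $\|d-p\|\le\kappa\|d_I\|$.*

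**Proof.** For each closed orthant $O$, fix finitely many generators $e^s$ of the polyhedral cone $V\cap O$. Choose $\kappa\ge\|e^s\|/\|e^s_I\|$ for all orthants and all generators with $e^s_I\ne0$. Given $d\in V\cap O$, write $d=\sum_s a_se^s$ with $a_s\ge0$, and let $p$ be the sum of the terms with $e^s_I=0$. Both $p$ and $d-p$ lie in $O$, so $p$ conforms to $d$. The 1-norm is additive on an orthant, which gives $\|d-p\|\le\kappa\sum_s a_s\|e^s_I\|=\kappa\|d_I\|$. □

**Theorem 1** *Suppose that Assumption 1 holds. There is a constant $\kappa$, depending only on $M,A,B,C,E$, such that*
$$d_H\big(S(y,\xi),S(y',\xi')\big)\le\kappa\,(\rho+\omega(\rho)),\qquad \rho=\|y'-y\|+\|\xi'-\xi\|, \tag{4}$$
*whenever $\xi\in X(y)$ and $\xi'\in X(y')$.*

**Proof.** Stack $A$ and $C$ into one matrix $G$, with rows $G_j$. As in Minty's monotone networks [20], we attach a planar curve $R_j$ to each row. For a row of $A$, the curve is the graph of $g_j$ over the interval $G_jK$. For the $i$th row of $C$, it is

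$$\{(a,\mu):a\le b_i,\ \mu\ge0,\ \mu(b_i-a)=0\}.$$

Each curve has two properties.

(P1) Any two of its points satisfy $(a'-a)(\mu'-\mu)\ge0$.

(P2) If two of its points share a coordinate, the segment between them lies on the curve.

By linear programming duality, $x\in S(y)$ if and only if there is a vector $\mu$ with

$$Mx+\beta+G^T\mu+Ey+B^Th(Bx)=0,\qquad (G_jx,\mu_j)\in R_j\quad\forall j. \tag{5}$$

Take $x\in S(y,\xi)$ and $x'\in S(y',\xi')$, with vectors $\mu$ and $\mu'$ as in (5). Let $\Delta$ denote the primed quantity minus the unprimed one, with $\Delta h=h(Bx')-h(Bx)$. Then

$$M\Delta x+G^T\Delta\mu+E\Delta y+B^T\Delta h=0. \tag{6}$$

Each term of (3) is monotone, so (2) gives $\Delta h^TB\Delta x\le-\Delta y^T\Delta\xi\le\rho^2$. Hence $\|B\Delta x\|+\|\Delta h\|\le\omega(\rho)$.

Apply Lemma 2 to the subspace

$$V=\{(u,\,Gu,\,m;\ E^Tu,\,\eta,\,Bu,\,\zeta):\ Mu+G^Tm+E\eta+B^T\zeta=0\},$$

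with $I$ consisting of the last four blocks. By (6), $V$ contains

$$d=(\Delta x,\,G\Delta x,\,\Delta\mu;\ \Delta\xi,\,\Delta y,\,B\Delta x,\,\Delta h).$$

We obtain a vector $p=(u,Gu,m;0,0,0,0)$ that conforms to $d$ and satisfies

$$Mu+G^Tm=0,\quad E^Tu=0,\quad Bu=0,\quad \|\Delta x-u\|\le\kappa(\rho+\omega(\rho)). \tag{7}$$

We claim that $x''=x'-u$ belongs to $S(y',\xi')$.

By conformity and (P1), the three products $(G_ju)m_j$, $(G_ju)\Delta\mu_j$ and $(G_j\Delta x)m_j$ are nonnegative for every $j$. Multiplying the first equation of (7) by $u^T$ gives $u^TMu+\sum_j(G_ju)m_j=0$. Thus $u^TMu=0$, and positive semidefiniteness yields $(M+M^T)u=0$.

Next multiply (6) by $u^T$, multiply the first equation of (7) by $\Delta x^T$, and add. The terms with $M$ sum to $\Delta x^T(M+M^T)u=0$, and those with $E$ and $B$ vanish. What remains is

$$\sum_j\big[(G_ju)\Delta\mu_j+(G_j\Delta x)m_j\big]=0.$$

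Every product in this sum is therefore zero.

Put $\mu''=\mu'-m$ and fix $j$. If $G_j\Delta x$ and $\Delta\mu_j$ are both nonzero, then $G_ju=m_j=0$, so $(G_jx'',\mu''_j)=(G_jx',\mu'_j)\in R_j$. Otherwise the points $(G_jx,\mu_j)$ and $(G_jx',\mu'_j)$ share a coordinate. Conformity places $(G_jx'',\mu''_j)$ on the segment between them, and by (P2) it again lies on $R_j$.

In particular $x''\in K$. By (7), the pair $(x'',\mu'')$ satisfies the equation in (5) at the toll $y'$, and $E^Tx''=\xi'$. This proves the claim.

Finally, $\|x''-x\|=\|\Delta x-u\|\le\kappa(\rho+\omega(\rho))$. Exchanging the roles of the two pairs gives (4). □

When $h$ is absent, (4) is a Lipschitz estimate whose constant does not depend on $g$, $\beta$ or $b$. The functions $g_j$ may have flat pieces or unbounded slopes. Unlike the result of [12], the estimate needs no cocoercivity. It uses instead that $\xi$ and $y$ are controlled together.

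## 3 Solution Existence for Risk-Averse SBTP

### 3.1 A Necessary and Sufficient Condition

We can now state the main result.

**Theorem 2** *Under Assumption 1, the following statements are equivalent.*

*(a) RASBTP has a solution for every continuous $f$.*

*(b) RASBTP has a solution for every convex piecewise affine $f$.*

*(c) $X(y)$ is a singleton for every $y\in K_y$.*

*(d) $S$ is continuous on $K_y$ in the Hausdorff distance.*

*If $h$ is absent and $g$ is piecewise affine, in particular if $t$ is affine, they are also equivalent to the following.*

*(e) $S$ is Lipschitz continuous on $K_y$ in the Hausdorff distance.*

*The implication from (b) to (c) does not require Assumption 1.*

**Proof.** It is clear that (a) implies (b) and that (e) implies (d). If (d) holds, then $\Phi$ is continuous on the compact set $K_y$, so (a) holds.

To show that (b) implies (c), suppose that $X(y_0)$ is not a singleton for some $y_0\in K_y$. Since $K_y$ has interior points, there is a vector $q$ with $y_0+q\in K_y$ such that $q^T\xi$ is not constant on $X(y_0)$. Let $m=\min_{\xi\in X(y_0)}q^T\xi$ and

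$$f(y,x)=\|y-y_0\|+\max\{0,\ q^TE^Tx-m\}.$$

Then $\Phi(y_0)>0$, and $\Phi(y)\ge\|y-y_0\|>0$ for every other toll. For $0<s\le1$, inequality (2) shows that $q^T\xi\le m$ for all $\xi\in X(y_0+sq)$. Hence $\Phi(y_0+sq)=s\|q\|$. The infimum is $0$ and is not attained, so (b) fails.

Now assume (c). On $K_y$, the map $X$ is a bounded function with a closed graph, so it is continuous. Since $S(y)=S(y,X(y))$, Theorem 1 gives (d).

If in addition $h$ is absent and $g$ is piecewise affine, the graph of $X$ is a finite union of polytopes. A function with a convex graph is affine, so $X$ is piecewise affine. It is then Lipschitz on the convex set $K_y$, and (4) with $\omega=0$ gives (e). □

The passage from (d) to (a) is classical [6], and the equivalence of (d) and (e) for polyhedral maps is known [12]. The new content is that both are decided by (c), which involves only the $k$ tolled flows at one toll at a time.

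By (2), a simple sufficient condition for (c) is

$$(t(x')-t(x))^T(x'-x)>0\quad\text{whenever }x,x'\in K,\ E^Tx\ne E^Tx'. \tag{8}$$

For example, suppose that travel times are separable and nondecreasing, and strictly increasing on each tolled link. Then an optimal risk-averse toll exists for every continuous objective. Taking $E=I$ turns (c) into uniqueness of the UE, which agrees with the negative result drawn from [11].

### 3.2 A Test on the Network Data

Condition (c) still refers to equilibria. When $g$ is absent and existence is required for all constant terms $\beta$, the condition becomes algebraic. For a nonempty face $F$ of $K$, including $K$ itself, let $T_F$ be the linear span of $F-F$.

**Theorem 3** *Suppose that Assumption 1 holds with $g$ absent. Then RASBTP has a solution for every $\beta\in\mathbb R^n$ and every continuous $f$ if and only if, for each nonempty face $F$ of $K$,*
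$$u\in T_F,\quad Bu=0,\quad Mu\perp T_F\quad\Longrightarrow\quad E^Tu=0. \tag{9}$$
*If $M$ is symmetric, this is equivalent to the single inclusion $T_K\cap\ker B\cap\ker M\subset\ker E^T$.*

**Proof.** By Theorem 2, it suffices to show that (9) holds if and only if (c) holds for all $\beta$.

Suppose that $x,x'\in S(y)$ and $E^Tx\neq E^Tx'$. The open segment between them lies in $S(y)$ and in the relative interior of one face $F$. Replace $x$ and $x'$ by two distinct points of that segment, and put $u=x'-x\in T_F$. Inequality (2) and the strict monotonicity of $h$ give $Bu=0$, so $t(x')-t(x)=Mu$. Both $t(x)+Ey$ and $t(x')+Ey$ are orthogonal to $T_F$. Hence $Mu\perp T_F$, and (9) fails.

Conversely, let $F$ and $u$ violate (9). Fix $y\in K_y$ and a point $x$ in the relative interior of $F$. The normal cone $N$ of $K$ is constant on that relative interior, and it spans $T_F^\perp$. Choose $\beta$ so that $\nu=-t(x)-Ey$ lies in the relative interior of $N$. For small $|s|$, the point $x+su$ stays in the relative interior of $F$, and

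$$-t(x+su)-Ey=\nu-sMu\in N.$$

Thus $x+su\in S(y)$, and (c) fails.

For symmetric $M$, the conditions $u\in T_F$ and $Mu\perp T_F$ give $u^TMu=0$, hence $Mu=0$. The stated inclusion therefore implies (9) for every face. It also follows from (9) with $F=K$. □

For affine travel times, with $B$ absent, Theorems 2 and 3 settle the second question of [1]. The UE set is Lipschitz in the toll for all $\beta$ exactly when (9) holds. By Proposition 1, the existence test also applies to all analytic maps that are monotone on $\mathbb R^n$.

## 4 Regularized Models

### 4.1 Convergence Rate for the Regularized Lower Level

For $\epsilon>0$, the regularization of [1] is

$$S^\epsilon(y)=\{x\in K:(t(x)+Ey)^T(x'-x)>-\epsilon\ \ \forall x'\in K\},\qquad \varphi(\epsilon)=\inf_{y\in K_y}\ \sup_{x\in S^\epsilon(y)}f(y,x).$$

(Equation (13) of [1] has the misprint $x'-y$ for $x'-x$.) It is shown there that the infimum is attained and that $\varphi(\epsilon)\to v$.

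An error bound at one fixed toll does not give a rate, because there may be no optimal toll at which to apply it. We let the comparison toll move with $\epsilon$. The proof uses Hoffman's bound [21]: the distance to the solution set of a consistent linear system is at most a constant times the constraint violation, and the constant does not depend on the right-hand side.

**Theorem 4** *If $t$ is piecewise affine and $f$ is Lipschitz, there is a constant $c$ such that*
$$0\le\varphi(\epsilon)-v\le c\sqrt\epsilon\qquad\forall\epsilon>0.$$
*Every minimizer $y_\epsilon$ of the regularized model satisfies $\Phi(y_\epsilon)\le v+c\sqrt\epsilon$. The order $\sqrt\epsilon$ cannot be improved, even for constant $t$ and linear $f$.*

**Proof.** The lower bound and the inequality $\Phi(y_\epsilon)\le\varphi(\epsilon)$ follow from $S(y)\subset S^\epsilon(y)$. Sharpness is shown in Example 2. Since $f$ is bounded, it remains to prove the upper bound for small $\epsilon$.

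Cover $K_y\times K$ by finitely many polytopes $W_i\subset K_y\times K$ on which $r$ is affine, and let $Z_i$ be the zero set of $r$ in $W_i$. For $x\in S^\epsilon(y)$, the projection inequality gives

$$\|r(y,x)\|_2^2\le(t(x)+Ey)^Tr(y,x)<\epsilon .$$

If $Z_i$ is empty, then $\|r\|_2$ is bounded away from zero on $W_i$. Otherwise Hoffman's bound applies on $W_i$. So there is $c_1>0$ with the following property for all small $\epsilon$. For each $y\in K_y$ and $x\in S^\epsilon(y)$, there are $y'\in K_y$ and $x'\in S(y')$ with

$$\|y-y'\|+\|x-x'\|\le c_1\sqrt\epsilon. \tag{10}$$

For nonempty $Z_i$, let $Y_i$ be its projection on the toll space. By Hoffman's bound, the slice $\{x:(y,x)\in Z_i\}$ is Lipschitz in $y$ on $Y_i$. Choose finitely many hyperplanes such that $K_y$ and every $Y_i$ are intersections of closed half-spaces bounded by them. Removing these hyperplanes from $K_y$ leaves finitely many open convex cells with dense union. Each $Y_i$ either contains a given cell or misses it. On each cell, $\Phi$ is therefore a maximum of finitely many Lipschitz functions, and so it is Lipschitz there.

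By Lemma 1(a), some cell $U$ has $\inf_U\Phi=v$. The continuous extension of $\Phi|_U$ to the closure of $U$ takes the value $v$ at some point $y^*$. Thus, for some constant $L'$,

$$\Phi(y)\le v+L'\|y-y^*\|\qquad\forall y\in U. \tag{11}$$

Fix an open ball in $U$, with center $y_1$ and radius $\sigma$. Take $\epsilon$ small enough that $\delta=2c_1\sqrt\epsilon/\sigma\le1$, and put $y_\delta=(1-\delta)y^*+\delta y_1$. By convexity, $U$ contains the open ball of radius $2c_1\sqrt\epsilon$ around $y_\delta$. For any $x\in S^\epsilon(y_\delta)$, the toll $y'$ supplied by (10) therefore lies in $U$. If $L$ is a Lipschitz constant of $f$, then (11) gives

$$f(y_\delta,x)\le\Phi(y')+Lc_1\sqrt\epsilon\le v+L'\delta\|y_1-y^*\|+(L+L')c_1\sqrt\epsilon .$$

Taking the supremum over $x$ completes the proof. □

### 4.2 An Exact Formula and Flow-Responsive Tolls

Theorem 1 also leads to solvable models that keep the equilibria exact. Define the compact set $\Gamma$ and the function $\Psi$ on it by

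$$\Gamma=\{(y,\xi):y\in K_y,\ \xi\in X(y)\},\qquad \Psi(y,\xi)=\max_{x\in S(y,\xi)}f(y,x).$$

Let $\Gamma_0$ be the closure of $\{(y,\xi)\in\Gamma:y\in D\}$, with $D$ as in Lemma 1.

Tolls that vary with traffic are a familiar means of steering equilibria; see, e.g., [22]. We call a continuous map $\tau:\mathbb R^k\to\mathbb R^k$ a *toll rule*. Its equilibrium set is

$$S[\tau]=\{x\in K:x\in S(\tau(E^Tx))\}.$$

This is the solution set of a continuous VI on $K$, so it is nonempty and compact. The rule is *admissible* if $\tau(E^Tx)\in K_y$ for all $x\in S[\tau]$. The toll bounds are thus imposed at equilibrium only. The worst-case objective of an admissible rule is

$$\Phi[\tau]=\max_{x\in S[\tau]}f(\tau(E^Tx),x).$$

**Theorem 5** *Suppose that Assumption 1 holds and $f$ is continuous.*

*(a) The function $\Psi$ is continuous on $\Gamma$, and $v=\min_{\Gamma_0}\Psi$.*

*(b) Let $(y^*,\xi^*)$ minimize $\Psi$ over $\Gamma$, with value $w$. Every admissible rule satisfies $\Phi[\tau]\ge w$. For every $\epsilon>0$, the rule*
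$$\tau_\epsilon(\xi)=y^*+\epsilon(\xi-\xi^*)$$
*is admissible and satisfies $\Phi[\tau_\epsilon]=w$.*

*(c) We have $w\le v$, with equality when the conditions of Theorem 2 hold.*

**Proof.** Continuity of $\Psi$ follows from (4) and the uniform continuity of $f$. For $y\in D$ we have $\Phi(y)=\Psi(y,X(y))$. Lemma 1 then gives $v=\inf_D\Phi=\min_{\Gamma_0}\Psi$, which is (a).

Let $\tau$ be admissible, take $x\in S[\tau]$, and put $\xi=E^Tx$ and $y=\tau(\xi)$. Every point of $S(y,\xi)$ generates the same toll $y$, so it belongs to $S[\tau]$. Hence $\Phi[\tau]\ge\Psi(y,\xi)\ge w$.

If $x\in S[\tau_\epsilon]$ and $\xi=E^Tx$, then (2) gives $\epsilon\|\xi-\xi^*\|_2^2\le0$. Thus $S[\tau_\epsilon]=S(y^*,\xi^*)$, and the toll equals $y^*$ on this set. This proves (b).

Part (c) holds because $\Gamma_0\subset\Gamma$, with equality when $D=K_y$. □

So even when no constant toll is optimal, an arbitrarily weak feedback on the tolled flows achieves a worst-case objective of at most $v$.

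## 5 Illustrative Examples

**Example 1.** In the three-route network of [1, Section 4], $t(x)=Mx$ and one toll is charged on routes 2 and 3:

$$M=\begin{bmatrix}2&1&1\\0&2&2\\0&2&2\end{bmatrix},\qquad E=\begin{bmatrix}0\\1\\1\end{bmatrix}.$$

The kernel of $M+M^T$ is spanned by $(0,1,-1)^T$, which $E^T$ annihilates, so (8) holds. The UE sets are nondegenerate segments for the tolls considered in [1], yet they are Lipschitz in the toll. A solution exists for every continuous objective, and not only for the one examined there.

**Example 2.** Two parallel links carry one unit of demand. Let $t_1=t_2=1$, charge $y\in[0,1]$ on link 2, and take $f=y+x_2$. Then $X(0)=[0,1]$ and $X(y)=\{0\}$ for $y>0$. Hence $\Phi(0)=1$ and $\Phi(y)=y$ otherwise, so $v=0$ is not attained. Since $S^\epsilon(y)=\{x\in K:yx_2<\epsilon\}$, we have

$$\varphi(\epsilon)=\min_{0\le y\le1}\big(y+\min\{1,\epsilon/y\}\big)=2\sqrt\epsilon\qquad(0<\epsilon\le1/4),$$

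where $\epsilon/0=\infty$. Theorem 4 is therefore sharp. The rule $\tau(\xi)=\epsilon\xi$ attains the value $0$ exactly. With the objective $f=|x_2-1/2|$ instead, we get $w=0<v=1/2$.

This instance can replace the nonexistence example in [1, Appendix C]. That example does have a solution, since the toll $(0,1)$ attains its infimum $3d$.

**Example 3.** Assumption 1 cannot be dropped from Theorem 2. Links 1 and 2 serve one origin-destination pair, links 3 and 4 serve another, and both demands are 1. Let

$$t_1=1+2x_1(x_3^2+3),\qquad t_3=1+2x_1^2x_3,\qquad t_2=t_4=1,$$

and charge $y\in[0,1]$ on link 2. The Jacobian of $(t_1,t_3)$ with respect to $(x_1,x_3)$ is symmetric. It has a nonnegative diagonal and determinant $12x_1^2(1-x_3^2)$, which is nonnegative on $K$. So $t$ is monotone on $K$, although not on $\mathbb R^4$.

At $y=0$, the equilibria have $x_1=0$ and any $x_3\in[0,1]$. At $y>0$, we must have $x_1>0$, which forces $x_3=0$ and $x_1=y/6$. The tolled flow $x_2=1-y/6$ is always unique. Nevertheless, $f=y+x_3$ gives $\Phi(0)=1$ and $\Phi(y)=y$ for $y>0$, and there is no solution.

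**Example 4.** Piecewise affinity cannot be replaced by smoothness in Theorem 4. In the network of Example 2, let $t_1=1$ and $t_2=1+g(x_2)$, where $g(a)=e^{-1/a}$ and $g(0)=0$. Charge $y\in[0,1]$ on link 1 and take $f=x_2$, so that $v=0$.

For $\epsilon<1/e$, put $a=1/\log(1/\epsilon)$, so that $g(a)=\epsilon$. If $y\ge\epsilon$, the UE has $x_2\ge a$. If $y<\epsilon$, the flow with $x_2=a$ lies in $S^\epsilon(y)$, because $a(\epsilon-y)<\epsilon$. Hence $\varphi(\epsilon)\ge1/\log(1/\epsilon)$.

## 6 Solution Approach for a Single Toll

A search over a grid of tolls can miss a narrow interval on which $\Phi$ is small. For $k=1$, Theorem 1 suggests searching over $s=y-\xi$ instead, which is Minty's parametrization of a monotone graph [23]. Let $\xi_{\min}$ and $\xi_{\max}$ be the extreme values of $E^Tx$ on $K$, and fix $\delta>0$.

*Step 1.* Divide $[y_l-\xi_{\max},\,y_u-\xi_{\min}]$ by points $s_0<\dots<s_N$ with spacing at most $\delta$, where
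$$N=\lceil(y_u-y_l+\xi_{\max}-\xi_{\min})/\delta\rceil .$$

*Step 2.* For each $i$, find a solution $x^i$ of the VI on $K$ with the monotone cost $t(x)+E(s_i+E^Tx)$. Put $\xi_i=E^Tx^i$ and $y_i=s_i+\xi_i$.

*Step 3.* Choose one toll in each nonempty interval $J_i=(y_{i-1},y_i)\cap K_y$. Return a chosen toll $\hat y$ with the smallest value of $\Phi$.

**Theorem 6** *Suppose that $k=1$, Assumption 1 holds, and $f$ is Lipschitz with constant $L$. If the $N+1$ equilibrium problems and the at most $N$ evaluations of $\Phi$ are solved exactly, then*
$$\Phi(\hat y)\le v+L\big(\delta+\kappa\delta+\kappa\,\omega(\delta)\big),$$
*whether or not RASBTP has a solution.*

**Proof.** By construction, $\xi_i\in X(y_i)$. For any two pairs $(y,\xi)$ and $(y',\xi')$ on the graph of $X$, inequality (2) gives $\Delta y\,\Delta\xi\le0$. Thus $|\Delta y|+|\Delta\xi|=|\Delta s|$, and $\Delta y\,\Delta s\ge0$. It follows that $y_0\le\dots\le y_N$. Also $y_0\le y_l$ and $y_N\ge y_u$. So the intervals $J_i$ cover all but finitely many points of $K_y$, and $v=\min_i\inf_{J_i}\Phi$ by Lemma 1(a).

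If $y\in J_i$ and $\xi\in X(y)$, then $\xi_i\le\xi\le\xi_{i-1}$, so $y-\xi\in(s_{i-1},s_i)$. Any two such pairs therefore have $\rho\le\delta$. By Theorem 1,

$$d_H(S(y),S(y'))\le\kappa(\delta+\omega(\delta))\qquad\forall y,y'\in J_i .$$

Since also $|y-y'|\le\delta$, the values of $\Phi$ on $J_i$ differ by at most $L(\delta+\kappa\delta+\kappa\omega(\delta))$. The bound follows. □

When $h$ is absent, the error is $O(\delta)$ after $O(1/\delta)$ equilibrium computations, with constants independent of the functions $g_j$.

## 7 Conclusion

For travel times satisfying Assumption 1, we showed that risk-averse SBTP is solvable for all continuous objectives exactly when the tolled flows are unique. This answers the existence question of [1] for that class, and it answers the question on Lipschitz solution sets for all monotone affine UEs. For piecewise affine travel times and Lipschitz objectives, we strengthened the convergence theorem of [1] to a sharp square-root rate that does not assume attainment. Several questions remain.

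(a) For arbitrary monotone travel times, uniqueness of the tolled flows is necessary, but Example 3 shows that it is not sufficient. We do not know a comparably simple condition for that case.

(b) The constant $\kappa$ may be large, and we have not bounded it in terms of the size of a multi-commodity network.

(c) The method of Section 6 handles one toll and assumes global evaluations of $\Phi$. An extension to several tolls would require locating the set $\Gamma_0$.

## References

[1] X. Ban, S. Lu, M. Ferris, and H. Liu. Risk-averse second-best toll pricing. In *Transportation and Traffic Theory 2009*. Springer, 2009. Numbering follows the manuscript version.

[2] S. Lawphongpanich and D. Hearn. An MPEC approach to second-best toll pricing. *Mathematical Programming*, 101:33–55, 2004.

[3] H. Yang and H.J. Huang. *Mathematical and Economic Theory of Road Pricing*. Elsevier, 2005.

[4] M.B. Lignola and J. Morgan. Topological existence and stability for Stackelberg problems. *Journal of Optimization Theory and Applications*, 84:145–169, 1995.

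[5] P. Loridan and J. Morgan. Weak via strong Stackelberg problem: New results. *Journal of Global Optimization*, 8:263–287, 1996.

[6] R. Lucchetti, F. Mignanego, and G. Pieri. Existence theorems of equilibrium points in Stackelberg games with constraints. *Optimization*, 18:857–866, 1987.

[7] F. Caruso, M.B. Lignola, and J. Morgan. Regularization and approximation methods in Stackelberg games and bilevel optimization. In *Bilevel Optimization: Advances and Next Challenges*, pages 77–138. Springer, 2020.

[8] J. Parra and D. Salas. Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717, 2026.

[9] Z. Yang, R. Jiang, and M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.

[10] J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

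[11] M.S. Gowda. On the continuity of the solution map in linear complementarity problems. *SIAM Journal on Optimization*, 2:619–634, 1992.

[12] S.M. Robinson. Solution continuity in monotone affine variational inequalities. *SIAM Journal on Optimization*, 18:1046–1060, 2007.

[13] S. Han and J.S. Pang. Continuous selections of solutions to parametric variational inequalities. *SIAM Journal on Optimization*, 34, 2024.

[14] R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.

[15] F. Granot and A.F. Veinott. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10:471–497, 1985.

[16] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

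[17] E.H. Zarantonello. Dense single-valuedness of monotone operators. *Israel Journal of Mathematics*, 15:158–166, 1973.

[18] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[19] R.T. Rockafellar. Ordinary convex programs without a duality gap. *Journal of Optimization Theory and Applications*, 7:143–148, 1971.

[20] G.J. Minty. Monotone networks. *Proceedings of the Royal Society of London A*, 257:194–212, 1960.

[21] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[22] W.H. Sandholm. Evolutionary implementation and congestion pricing. *Review of Economic Studies*, 69:667–689, 2002.

[23] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

## Appendix A: Proof of Proposition 1

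**Proof.** Let $J(z)$ be the Jacobian of $t$, which is positive semidefinite for every $z$. Call a vector $u$ *flat* if $(t(x+u)-t(x))^Tu=0$ for some $x$. We first show that for each flat $u$ there is a vector $p$ with

$$J(z)u=p,\qquad J(z)^Tu=-p\qquad\forall z\in\mathbb R^n. \tag{12}$$

After a translation, we may assume that $x=0$. The function $s\mapsto u^Tt(su)$ is nondecreasing and takes the same value $\gamma$ at $0$ and $1$. It is constant on $[0,1]$, and by analyticity it is constant on $\mathbb R$. Monotonicity of $t$ at the points $z$ and $su$ now gives

$$t(su)^Tz\le t(z)^Tz+s\,(\gamma-u^Tt(z))\qquad\forall s\in\mathbb R,\ z\in\mathbb R^n. \tag{13}$$

Taking for $z$ the unit coordinate vectors and their negatives shows that $t(su)/s$ is bounded for $|s|\ge1$. Let $p_+$ and $p_-$ be limit points of it as $s\to+\infty$ and $s\to-\infty$. Dividing (13) by $s$ and passing to these limits, we obtain

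$$p_+^Tz\le\gamma-u^Tt(z)\le p_-^Tz\qquad\forall z.$$

Hence $p_+=p_-=:p$ and $u^Tt(z)=\gamma-p^Tz$. Differentiation gives $J(z)^Tu=-p$, and the choice $z=u$ gives $p^Tu=0$. Therefore $u^TJ(z)u=0$, and positive semidefiniteness yields $(J(z)+J(z)^T)u=0$. This proves (12).

Define the subspace

$$W=\{u:(J(z)+J(z)^T)u=0\ \ \forall z\}.$$

Every vector in $W$ is flat, by integration along a segment. Every flat vector lies in $W$, by (12).

Put $M=(J(0)-J(0)^T)/2$, $\beta=t(0)$ and $q(x)=t(x)-Mx-\beta$. By (12), the Jacobian of $q$ and its transpose both annihilate $W$. Since $q(0)=0$, the map $q$ takes values in $W^\perp$, and it is constant along $W$. Let the rows of $B$ be an orthonormal basis of $W^\perp$, and set $h(z)=Bq(B^Tz)$. Then $q(x)=B^Th(Bx)$. If $W=\mathbb R^n$, this term is absent.

Because $M$ is skew-symmetric,

$$(h(z')-h(z))^T(z'-z)=(t(B^Tz')-t(B^Tz))^TB^T(z'-z)\ge0 .$$

If equality holds, then $B^T(z'-z)$ is flat, so it lies in $W\cap W^\perp$ and $z'=z$. Thus $h$ is strictly monotone. □
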